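# The Maximal-Error Capacity of Sign-Balanced Sparse Vector Coding: Exact for Sparsity Two and Four, Within 0.1 Bit for Every Even Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse vector coding (SVC) conveys a packet through the positions of the $K$ nonzero entries of a sparse vector. We ask what rate it supports when every packet, rather than the average packet, must be delivered reliably. We consider the real Gaussian channel with fixed $K$, growing blocklength, an energy constraint on each codebook column, and all supports in use. When half of the nonzero entries are $+1$ and half are $-1$, we find the capacity over all codebooks and decoders in closed form for $K=2$ and $K=4$, at every signal-to-noise ratio $P$. For $K=2$ it is $\log\frac{1+\sqrt{1+2P}}2$, strictly below Shannon's $\frac12\log(1+P)$. For every larger even $K$, our formula gives the capacity to within 0.1 bit, and the gap vanishes as $P\to\infty$. For every even $K$, the formula is also the exact limit of codebooks with independent and identically distributed columns, whatever their distribution. The resulting power penalty at high $P$ is $(K/(K-1))^{K-1}$, between 3.01 and 4.35 dB.

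## I. Introduction

Ultra reliable and low latency communication (URLLC) carries commands to vehicles, robots and factory equipment. A small average block error rate (BLER) is an incomplete guarantee for such traffic, since it allows a particular command to fail almost every time it is sent. The relevant quantity is then the largest BLER over all packets. For an unstructured code the two criteria give the same capacity, because the bad codewords can be discarded. Discarding them from a structured code may destroy the structure.

Ji, Park and Shim [1] proposed sparse vector coding (SVC) for this traffic. An SVC packet selects $K$ columns of one codebook, and their weighted sum is transmitted. Their analysis fixes an arbitrary support and bounds its error probability through the largest correlation between columns, and they discuss both random and deterministic codebooks. It leaves open how much a codebook can carry when all supports must be reliable, and whether careful design can beat random spreading.

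The purpose of this paper is to answer these questions for fixed $K$, long blocks and equal amplitudes on the real Gaussian channel. The answer is governed by

$$
G_K(P)=\log(1+z)+\frac K2\log\Big(1-\frac{z}{K(1+z)}\Big),\qquad z+\Big(1-\frac1K\Big)z^2=P,\quad z>0. \tag{1}
$$

Random spreading achieves $G_K(P)$ for every choice of signs. When the signs are balanced, we prove three converses:

- For $K=2$ and $K=4$, no codebook exceeds $G_K(P)$.
- For every even $K$, no codebook exceeds it by more than $\min\{0.068,\,2/\sqrt P\}$ nats.
- For every even $K$, no ensemble with independent and identically distributed (i.i.d.) columns exceeds it at all.

We do not prove exact equality for arbitrary codebooks when $K\ge6$. For unbalanced signs we prove a weaker upper bound, which still lies below Shannon's capacity at high $P$ for every $K\geq2$.

Several lines of earlier work are related. Sparse superposition codes [2], [3], random access with a common codebook [4], and the Gaussian multiple-access channel [5] have been analyzed under average error. Dueck [6] showed that maximal error can shrink the capacity region of a discrete multiple-access channel. Exact results under this criterion are scarce, and Ahlswede and Cai [7] obtained some for deterministic channels with list decoding. Testing a maximal-error code on dependent inputs is a known idea [6], [8]. Our contribution is to find inputs that are extremal for an arbitrary Euclidean codebook, which yields a matching converse.

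The proofs borrow several tools. Conditionally independent copies are standard in entropy arguments [9]. Lower bounds on Gaussian sums through positive definiteness are close to the work of Cohn and de Courcy-Ireland [10], and averaging over rotations follows Sidelnikov [11]. The use of sunflowers [12] to control upper tails follows Erdős and Tetali [13].

Section II gives the model, and Section III describes the encoder and decoder. Section IV contains the theorems and converse proofs. Sections V and VI discuss design consequences and numerical values, and Section VII concludes.

## II. Packet Transmission with SVC

Logarithms are natural. A codebook is a matrix $\mathbf C=[\mathbf c_1\cdots\mathbf c_N]\in\mathbb R^{m\times N}$ with $\|\mathbf c_i\|^2\le mp$, and we put $P=Kp$. Fix a sign pattern $\mathbf a\in\{\pm1\}^K$. The packets are all vectors $\mathbf s\in\mathbb R^N$ that have entries $a_1,\dots,a_K$ at distinct positions $i_1,\dots,i_K$ and zeros elsewhere. The receiver observes

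$$
\mathbf y=\mathbf x_{\mathbf s}+\mathbf v,\qquad \mathbf x_{\mathbf s}=\mathbf{Cs}=\sum_{k=1}^K a_k\mathbf c_{i_k},\qquad \mathbf v\sim\mathcal N(\mathbf 0,\mathbf I_m).
$$

The pattern is *balanced* if $\sum_k a_k=0$. The average transmit energy is then at most $mPN/(N-1)$, so $P$ is the signal-to-noise ratio (SNR).

The number of packets $M$ lies between $\binom NK$ and $N^K$. For $0<\varepsilon<1$, call a codebook *$\varepsilon$-reliable* if some decoder has error probability at most $\varepsilon$ for every packet. Let $M^*(m)$ be the largest $M$ for such a codebook, and define

$$
C_{\mathbf a}^{\max}(P,\varepsilon)=\limsup_{m\to\infty}\frac1m\log M^*(m).
$$

A codebook of rate $R$ will mean one with $N=\lceil e^{mR/K}\rceil$. Deleting columns preserves reliability, so it suffices to prove converses for these sizes. Throughout, $K,P,R,\varepsilon$ are fixed and $m\to\infty$, possibly along a subsequence.

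## III. Sparse Vector Coding for Every Packet

### A. SVC Encoding and Transmission

Draw the columns independently and uniformly from the sphere of radius $\sqrt{mp}$. Most packets then have energy near $mP$. By Lemma 2 below, the expected fraction with energy near $mPu$ is about $e^{-mJ_K(u)}$, where

$$
J_K(u)=-\frac12\log u-\frac{K-1}2\log\frac{K-u}{K-1},\qquad 0<u<K.
$$

For $K=1$ we allow only $u=1$, with $J_1(1)=0$.

Weak packets are rare, but they must be distinguished from each other inside a smaller ball. This suggests the rate

$$
G_K(P)=\min_u\Big[\frac12\log(1+Pu)+J_K(u)\Big]. \tag{2}
$$

Formula (2) agrees with (1). For $K\ge2$ the objective diverges at both endpoints, and its only stationary point is $u=K/(K+(K-1)z)<1$, where $z=Pu$ is as in (1). Since $u=1$ is not the minimizer, $G_K(P)<\frac12\log(1+P)$.

We also need a dual form. For $0<\theta\le1$, let

$$
b(\theta)=\tfrac12(\theta-1-\log\theta),\qquad F_{K,P}(\theta)=\min_u\big[J_K(u)+\tfrac12\theta Pu\big].
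$$

Since $\frac12\log(1+z)=\min_\theta[b(\theta)+\theta z/2]$ for $z\ge0$,

$$
G_K(P)=\min_{0<\theta\le1}\big[b(\theta)+F_{K,P}(\theta)\big]. \tag{3}
$$

### B. SVC Decoding

We add an orthogonality check to the residual test of [1]. Fix a small $\eta>0$. A candidate $\mathbf s$ *passes* if its residual $\mathbf r=\mathbf y-\mathbf{Cs}$ satisfies

$$
\|\mathbf r\|^2\le m(1+\eta),\qquad |\langle\mathbf r,\mathbf c_i\rangle|\le\eta m\quad\text{for all }i\in\operatorname{supp}\mathbf s. \tag{4}
$$

The decoder outputs the candidate that passes if there is exactly one, and otherwise declares failure. It searches exhaustively, and we make no claim about greedy decoding.

## IV. SVC Performance Analysis

We treat $K=2$ and $K=4$ first and then general $K$. The symbol $\mathbf g$ denotes a standard Gaussian vector independent of the signal. We begin with three lemmas.

**Lemma 1.** *Let $L$ be a discrete random variable whose atoms have probability at most $\pi$. Let $\mathbf w$ be jointly distributed with $L$ and lie in a fixed ball of squared radius $mz\sigma^2$. Any possibly randomized list of size at most $\Lambda$, computed from $\mathbf w+\sigma\mathbf g$, contains $L$ with probability at most*

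$$
m^{-1/3}+\Lambda\pi\, e^{m^{2/3}}(1+z)^{m/2}.
$$

*Proof.* See Appendix A. ∎

**Lemma 2.** *Let $\mathbf e_1,\dots,\mathbf e_j$ be independent uniform unit vectors in $\mathbb R^m$, and let $U=\|\sum_k\mathbf e_k\|^2/j$. For continuous $\psi$ on $[0,j]$,*

$$
-\frac1m\log \mathrm E\,e^{-m\psi(U)}\longrightarrow\min_u[\psi(u)+J_j(u)].
$$

*Proof.* See Appendix A. ∎

**Lemma 3.** *Let $K\ge1$ and $0<R<G_K(P)$. There are $\eta,c_0>0$ such that, with probability tending to one over the codebook of Section III, the decoder (4) has error probability at most $e^{-c_0m}$ for every packet. This holds even when all $K$-sparse vectors with nonzero entries $\pm1$ are packets.*

*Proof.* See Appendix B. ∎

Our first main result is that this rate cannot be improved at small sparsity.

**Theorem 1.** *Let $\mathbf a$ be balanced and $K\in\{2,4\}$. For all $P>0$ and $0<\varepsilon<1$,*

$$
C_{\mathbf a}^{\max}(P,\varepsilon)=G_K(P).
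$$

*Explicitly, $G_2(P)=\log\frac{1+\sqrt{1+2P}}2$, and $G_4(P)=\log\frac{(1+3z/4)^2}{1+z}$ with $z+\frac34z^2=P$.*

Lemma 3 gives the lower bound. The first step of the converse records what reliability implies.

**Lemma 4.** *An $\varepsilon$-reliable codebook of rate $R$ has the following properties.*

*(a) Uniformly over $0<\theta\le1$ and $\|\mathbf w\|\le K\sqrt{mp}$,*

$$
\sum_{\mathbf s}e^{-\theta\|\mathbf x_{\mathbf s}-\mathbf w\|^2/2}\le e^{mb(\theta)+o(m)}. \tag{5}
$$

*(b) If random indices $A_1,\dots,A_K$ are distinct with probability $1-o(1)$, then*

$$
H(A_1,\dots,A_K)\le\frac m2\log\Big(1+\frac1m\mathrm E\Big\|\sum_k a_k\mathbf c_{A_k}\Big\|^2\Big)+o(m). \tag{6}
$$

*Proof.* Apply Lemma 1 to a uniform packet among those whose transmit vectors lie in a ball of squared radius $mz$. It is decoded with probability at least $1-\varepsilon$, so there are at most $e^{o(m)}(1+z)^{m/2}$ such packets. Split the sum in (5) into $O(m)$ shells of unit width in squared radius. Then (a) follows from $\frac12\log(1+z)-\theta z/2\le b(\theta)$.

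For any random packet, $H(\mathbf s)-\frac\theta2\mathrm E\|\mathbf x_{\mathbf s}\|^2$ is at most the logarithm of the sum in (5) with $\mathbf w=\mathbf 0$. Optimizing $\theta$ gives (6) for packets. Ordering the indices adds at most $\log K!$ to the entropy. Conditioning on distinctness changes the entropy and the mean energy by $o(m)$. ∎

To use (6), we need indices with large entropy whose signed sum is short. The next lemma builds them in any codebook.

**Lemma 5.** *Let $L$ be a random label in a finite set, with vectors $\mathbf w_L$ satisfying $\mathrm E\|\mathbf w_L\|^2\le mq$, where $q>0$.*

*(a) Observe $\tilde{\mathbf y}=\mathbf w_L+\sigma\mathbf g$, and draw $L'$ from the posterior of $L$ given $\tilde{\mathbf y}$. Write $\mathrm E\|\mathbf w_L-\mathbf w_{L'}\|^2=2m\delta$. Then $\delta\le q\sigma^2/(q+\sigma^2)$ and*

$$
h(\tilde{\mathbf y}\mid L,L')\le h(\sigma\mathbf g)+\frac m2\log\Big(1-\frac{q\delta}{\sigma^2(2q-\delta)}\Big). \tag{7}
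$$

*(b) For $0<\rho<1$, there is a label $L'$ with the same law as $L$ such that*

$$
\mathrm E\|\mathbf w_L-\mathbf w_{L'}\|^2\le2mq(1-\rho),\qquad I(L;L')\le-\frac m2\log(1-\rho^2).
$$

*Moreover, $L'$ is a randomized function of $\mathbf w_L+\sigma_0\mathbf g$, where $\sigma_0^2=q(1-\rho)/\rho$.*

*Proof.* The labels in (a) are conditionally i.i.d. Hence $m\delta$ is the minimum mean square error of estimating $\mathbf w_L$, and a linear estimator gives the bound on $\delta$. The pairs $(\tilde{\mathbf y},L)$ and $(\tilde{\mathbf y},L')$ have the same law, so for every $\beta$,

$$
\frac1m\mathrm E\|\tilde{\mathbf y}-\beta(\mathbf w_L+\mathbf w_{L'})\|^2\le\sigma^2+q(1-2\beta)^2-2\beta^2\delta.
$$

Taking $\beta=q/(2q-\delta)$ and applying the Gaussian maximum entropy bound gives (7).

For (b), use an independent copy if it meets the distance bound. Otherwise, note that $\delta$ is continuous in $\sigma$, is at most $q(1-\rho)$ at $\sigma_0$, and exceeds this value for large $\sigma$. Choose $\sigma\ge\sigma_0$ with $\delta=q(1-\rho)$. This observation is obtained by adding noise to $\mathbf w_L+\sigma_0\mathbf g$.

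Put $t=q/\sigma^2$ and $c=(1-\rho)/(1+\rho)$. Conditional independence and (7) give

$$
I(L;L')=h(\tilde{\mathbf y})-2h(\sigma\mathbf g)+h(\tilde{\mathbf y}\mid L,L')\le\frac m2\log[(1+t)(1-ct)].
$$

For every $t$, the bracket is at most $(1+c)^2/(4c)=1/(1-\rho^2)$. ∎

*Proof of Theorem 1 for $K=2$.* Suppose that $R>G_2(P)=\log(1+z/2)$, and choose $\rho$ with $(1-\rho)^{-1}=1+z/2$. Then $P(1-\rho)=z$ and $1+z=(1+\rho)/(1-\rho)$.

Apply Lemma 5(b) to a uniform column index $A$ with $q=p$, obtaining an index $B$. We have $1+p/\sigma_0^2=(1-\rho)^{-1}<e^R$, so Lemma 1 gives $\Pr(A=B)=o(1)$. Thus (6) applies, and in the limit

$$
R+\frac12\log(1-\rho^2)\le\frac12\log\frac{1+\rho}{1-\rho}.
$$

This says $R\le-\log(1-\rho)=G_2(P)$, a contradiction. ∎

For $K=4$ we couple twice. The two resulting pairs might share one column, in which case their difference is not a packet. The next lemma lets us rule this out.

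**Lemma 6.** *Suppose that a balanced code with $K=4$ and rate $R>G_4(P)$ is $\varepsilon$-reliable, and put $V=e^R$. For large $m$, there are a set $\mathcal E$ of at least $N/2$ indices and a list decoder of size at most $e^{2m^{2/3}}$ with the following property. Uniformly over $i\in\mathcal E$, the list computed from $\mathbf c_i+\sqrt V\mathbf g$ contains $i$ with probability $1-o(1)$.*

*Proof.* Let $\pi_i(\cdot)$ be the posterior probability of $i$ for a uniform column observed in noise of variance $V$. The function $\mathbf g\mapsto-\log\pi_i(\mathbf c_i+\sqrt V\mathbf g)$ has gradient of norm at most $2\sqrt{mp/V}$. Its variance is therefore $O(m)$, by the Gaussian Poincaré inequality.

Let $\mathcal E$ consist of the indices for which this function has mean at most $m^{2/3}$. By Chebyshev's inequality, the list $\{j:\pi_j\ge e^{-2m^{2/3}}\}$ works for all $i\in\mathcal E$. It remains to show that the complement $\mathcal H$ cannot have $N/2$ or more elements along a subsequence. Suppose it does.

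*First coupling.* Let $A$ be uniform on $\mathcal H$, and obtain $B$ from Lemma 5(a) with $q=p$ and $\sigma^2=V$. The new posterior is $\pi_i/\pi(\mathcal H)$. The denominator is below $1/m$ with probability at most $2/m$, and $\pi_A\le e^{-m^{2/3}/2}$ with probability $1-o(1)$. Hence $\Pr(A=B)=o(1)$.

Define $\xi\ge0$ by $(1+\xi)^{-1}=1-p\delta/(V(2p-\delta))$. The bound on $\delta$ gives $\xi\le1$. Since $H(B\mid A)\ge I(B;\tilde{\mathbf y}\mid A)$, inequality (7) and the definition of $\xi$ yield

$$
\frac1mH(A,B)\ge\frac R4+\frac12\log(1+\xi)-o(1),\qquad \delta=\frac{2V\xi}{1+\xi(1+V/p)}. \tag{8}
$$

Pass to a subsequence on which $\xi$ and $\delta$ converge.

*Second coupling.* Put $\alpha=\sqrt V-1$ and fix $0<\rho<\alpha/(1+\alpha)$. Condition on $\ell=\lfloor\|\mathbf c_A-\mathbf c_B\|^2\rfloor+1$, which takes $O(m)$ values. Apply Lemma 5(b) to the label $(A,B)$ and the vector $\mathbf c_A-\mathbf c_B$, with $q=\ell/m$. Call the new label $(A',B')$.

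Given a level of probability $p_\ell$, the atoms of $A$ and of $B$ are at most $2/(Np_\ell)$. By Lemma 1, averaged over levels, the two pairs share an index with probability at most

$$
2m^{-1/3}+O(m)\,e^{m^{2/3}}(1-\rho)^{-m/2}/N=o(1).
$$

The four indices have entropy at least $2H(A,B)+\frac m2\log(1-\rho^2)-O(\log m)$. With signs $(+,-,-,+)$, their sum has mean energy at most $4m\delta(1-\rho)+2$. Therefore (6) and (8) give, in the limit,

$$
V(1+\xi)^2(1-\rho^2)\le1+4\delta(1-\rho).
$$

Letting $\rho\uparrow\alpha/(1+\alpha)$, we obtain

$$
(1+2\alpha)(1+\xi)^2\le1+\frac{4\delta}{1+\alpha}. \tag{9}
$$

*The contradiction.* Choose $p'>p$ with $G_4(4p')=R$. Let $z'$ be its parameter in (1), and put $\nu=\sqrt{1+z'}>1$. Then $\alpha=(3\nu-1)(\nu-1)/(4\nu)$ and $V/p'=(1+3\nu^2)/(\nu^2(\nu^2-1))$, so

$$
1+\frac V{p'}-\frac1\alpha=\frac{(\nu-1)(3\nu^3+\nu^2+\nu-1)}{\nu^2(\nu+1)(3\nu-1)}>0.
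$$

Thus $1+V/p\ge1/\alpha$, and (8) gives $\delta\le2(1+\alpha)^2\alpha\xi/(\alpha+\xi)$. Substituting this in (9) shows that the left side of the identity

$$
(\alpha+\xi)\big[(1+2\alpha)(1+\xi)^2-1\big]-8\alpha\xi(1+\alpha)=2(\alpha-\xi-\alpha\xi)^2+\xi^2(\alpha+\xi+2\alpha\xi)
$$

is at most zero. The right side is positive because $\alpha>0$. ∎

*Proof of Theorem 1 for $K=4$.* Suppose that $R=G_4(P)+4\Delta$ with $\Delta>0$, and take $\mathcal E$ from Lemma 6. Define $f(t(1+t))=\frac12\log(1+t)$ for $t\ge0$. The function $f$ is increasing and concave.

Let $z$ be as in (1), and set $1-\rho=(1+z/2)/(1+3z/4)$. Direct substitution gives

$$
2p(1-\rho)=q_0:=\frac z2\Big(1+\frac z2\Big),\qquad 1-\rho^2=\Big(1+\frac z2\Big)e^{-G_4(P)},\qquad (1-\rho)^{-2}\le e^{G_4(P)}.
$$

Apply Lemma 5(b) to a uniform index $A\in\mathcal E$, obtaining $B$. The third relation and Lemma 1 give $\Pr(A=B)=o(1)$. The first two give

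$$
\mathrm E\|\mathbf c_A-\mathbf c_B\|^2\le mq_0,\qquad H(A,B)\ge m[f(q_0)+2\Delta]-o(m).
$$

For an integer $\ell\ge1$, let $\mathcal F_\ell$ be the set of ordered pairs of distinct indices in $\mathcal E$ whose columns are at squared distance at most $\ell$. For large $m$, some $\ell=O(m)$ satisfies

$$
\log|\mathcal F_\ell|\ge m[f(\ell/m)+\Delta]. \tag{10}
$$

Otherwise, conditioning on the rounded squared distance and using concavity would give $H(A,B)\le m[f(q_0)+\Delta]+o(m)$.

Write $\ell/m=t(1+t)$. Since $|\mathcal F_\ell|\le N^2$, we have $1+t\le V$ for large $m$. Now let $L$ be uniform on $\mathcal F_\ell$, with $\mathbf w_L$ the difference of its two columns. Apply Lemma 5(b) with $q=t(1+t)$ and $\rho=t/(1+t)$, so that $\sigma_0^2=1+t$.

We claim that $L$ and $L'$ share an index with probability $o(1)$. Starting from $\mathbf w_L+\sigma_0\mathbf g$, generate $L'$ and try each of its two indices in each of the two positions of $L$. For each trial, cancel that column, correct the sign, add noise up to variance $V$, and apply the list decoder of Lemma 6. This produces at most $4e^{2m^{2/3}}$ candidate pairs.

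Cancelling a true column leaves the other column plus Gaussian noise. Hence, outside an event of probability $o(1)$, the candidates include $L$ whenever an index is shared. By (10) and Lemma 1, they include $L$ with probability $o(1)$. This proves the claim.

We may now apply (6) to the four indices. Their entropy is at least

$$
2\log|\mathcal F_\ell|+\frac m2\log\frac{1+2t}{(1+t)^2}\ge\frac m2\log(1+2t)+2\Delta m,
$$

while their signed sum has mean energy at most $2tm$. This contradicts (6). ∎

We now turn to general sparsity. Put $\kappa_K=(1-1/K)^{K-1}$.

**Theorem 2.** *Let $P>0$ and $0<\varepsilon<1$.*

*(a) For every even $K$ and balanced $\mathbf a$,*

$$
G_K(P)\le C_{\mathbf a}^{\max}(P,\varepsilon)\le G_K(P)+\min\{0.068,\ 2/\sqrt P\}.
$$

*Moreover, $C_{\mathbf a}^{\max}(P,\varepsilon)=\frac12\log(\kappa_KP)+O(P^{-1/2})$ as $P\to\infty$, uniformly in $K$.*

*(b) For every $K$ and every sign pattern, $G_K(P)\le C_{\mathbf a}^{\max}(P,\varepsilon)\le G_{2K}(2P)$.*

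**Theorem 3.** *Let $K$ be even, $\mathbf a$ balanced, $0<\varepsilon<1$, and $R>G_K(P)$. Draw a codebook of rate $R$ with i.i.d. columns from any distribution $\mu_m$ on the ball of radius $\sqrt{mp}$. The probability that it is $\varepsilon$-reliable tends to zero.*

Theorem 3 allows arbitrary dependence within a column. It covers Bernoulli spreading and independent draws from any deterministic family of sequences.

Both theorems rest on one Fourier estimate. Let $\boldsymbol\omega\sim\mathcal N(\mathbf 0,\theta\mathbf I_m)$, so that $\mathrm Ee^{\mathrm i\langle\boldsymbol\omega,\mathbf x\rangle}=e^{-\theta\|\mathbf x\|^2/2}$. Write $\hat\mu$ for the characteristic function of $\mu$.

**Lemma 7.** *For even $K$ and fixed $\theta$, uniformly over distributions $\mu$ on the ball of radius $\sqrt{mp}$,*

$$
\mathrm E|\hat\mu(\boldsymbol\omega)|^K\ge e^{-mF_{K,P}(\theta)-o(m)}.
$$

*Proof.* The law of $\boldsymbol\omega$ is invariant under rotations. By Jensen's inequality, averaging $\mu$ over rotations cannot increase the left side. After averaging, $\hat\mu$ is real, so the left side equals $\mathrm E\exp(-\frac\theta2\|\sum_k\varrho_k\mathbf e_k\|^2)$. Here the $\varrho_k\le\sqrt{mp}$ are i.i.d. radii, independent of the uniform directions $\mathbf e_k$.

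With probability at least $(\sqrt{mp}+1)^{-K}$, all radii lie in one interval of length one. On that event, $\|\sum_k\varrho_k\mathbf e_k\|^2\le mPU+O(\sqrt m)$. Apply Lemma 2. ∎

*Proof of Theorem 2.* The lower bounds follow from Lemma 3. For the upper bounds, take a reliable codebook of rate $R$ and put

$$
T=\sum_i e^{\mathrm i\langle\boldsymbol\omega,\mathbf c_i\rangle},\qquad D=\sum_{i_1,\dots,i_K\text{ distinct}}\ \prod_k e^{\mathrm ia_k\langle\boldsymbol\omega,\mathbf c_{i_k}\rangle}.
$$

Let $D_0$ be the second sum without the distinctness restriction. Then $|D_0|=|T|^K$, and $D_0=|T|^K$ for balanced signs.

Inclusion–exclusion expresses $D-D_0$ as a sum over partitions of the $K$ positions, with coefficients depending only on $K$. A partition with $d\ge1$ nonsingleton blocks contributes at most a constant times $N^d\max(1,|T|)^{K-2d}$. Considering separately whether $|T|$ exceeds a large multiple of $\sqrt N$, we get

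$$
|D-D_0|\le\tfrac12|T|^K+O(N^{K/2}). \tag{11}
$$

For (b), inequality (5) gives $\mathrm E|D|^2\le N^Ke^{mb(\theta)+o(m)}$. Since $b\ge0$, (11) gives the same bound for $\mathrm E|T|^{2K}$. Lemma 7, applied with exponent $2K$ to the uniform distribution on the columns, now yields $R\le b(\theta)+F_{2K,2P}(\theta)$. Optimize using (3).

For (a), (5) gives $\mathrm E D\le e^{mb(\theta)+o(m)}$. Write $F=F_{K,P}$. Then (11) and Lemma 7 give $R-F(\theta)\le\max\{b(\theta),R/2\}$, that is,

$$
R\le\max\{b(\theta)+F(\theta),\ 2F(\theta)\}. \tag{12}
$$

We evaluate (12) at two values of $\theta$.

First let $z$ be as in (1), $\theta_*=1/(1+z)$, $\lambda=0.565$ and $\theta=\lambda\theta_*$. The value $J_*$ of $J_K$ at the minimizer of (2) satisfies

$$
J_*=G_K(P)-\tfrac12\log(1+z)\le b(\theta_*),
$$

by (1) and $\log(1-x)\le-x$. We have $F(\theta)\le\bar F:=J_*+\theta z/2$, and

$$
2[b(\theta)-\bar F]\ge-\log\lambda-\lambda+\theta_*(2\lambda-1)\ge0.
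$$

Hence $R\le b(\theta)+\bar F=G_K(P)+b(\lambda)<G_K(P)+0.068$. This also settles the range $P<4$.

For $P\ge4$, take $\theta=1/(e\sqrt{\kappa_KP})$ and $u=1/(\theta P)$. Since $1/e\le\kappa_K\le1/2$, we have $\theta\le u\le2/\sqrt P\le1$. The inequality $J_K(u)\le\frac12\log(\kappa_K/u)+u/2$, valid for $u\le1$, gives

$$
F(\theta)\le\tfrac14\log(\kappa_KP)+\tfrac u2,\qquad b(\theta)=\tfrac14\log(\kappa_KP)+\tfrac\theta2.
$$

Thus $R\le\frac12\log(\kappa_KP)+2/\sqrt P$. Finally, $J_K(u)\ge\frac12\log(\kappa_K/u)$ for all $u$, so (2) gives $G_K(P)\ge\frac12\log(\kappa_KP)$. ∎

*Proof of Theorem 3.* Let $\theta$ attain (3), and put $Z=\mathrm E|\hat\mu_m(\boldsymbol\omega)|^K$. Give each ordered tuple of distinct indices the weight $\exp(-\frac\theta2\|\sum_k a_k\mathbf c_{i_k}\|^2)$, and let $S$ be the total weight. Since the signs are balanced, each weight has mean $Z$. By Lemma 7,

$$
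\mathrm ES\sim N^KZ\ge e^{m[b(\theta)+R-G_K(P)]-o(m)}.
$$

Conditional on any $d$ of its columns, a weight has mean at most $\mathrm E|\hat\mu_m(\boldsymbol\omega)|^{K-d}\le Z^{1-d/K}$, by Hölder's inequality. There are $O(N^{2K-d})$ pairs of tuples sharing exactly $d$ indices. Hence

$$
\frac{\operatorname{Var}S}{(\mathrm ES)^2}=O\Big(\sum_{d=1}^K(N^KZ)^{-d/K}\Big)\longrightarrow0.
$$

With probability tending to one, $S\ge\mathrm ES/2$, which violates (5). ∎

## V. Implementation Issues

### A. Codebook Design

For balanced signs and $K\in\{2,4\}$, no deterministic sequence family improves on spherical random spreading in asymptotic rate. For larger even $K$, the possible improvement is below 0.1 bit per real dimension.

### B. Choice of the Nonzero Entries

If the signs also carry data and $K$ is even, the code contains the balanced code. Lemma 3 covers the larger code, so Theorems 1, 2(a) and 3 apply unchanged.

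For any sign pattern with $K\ge2$, including all-positive entries, Theorem 2(b) gives a high-SNR power penalty of at least $1/(2\kappa_{2K})\ge32/27$.

The QPSK choice in [1] uses entries $1$ and $\mathrm i$ with a real codebook. It sends its two columns over orthogonal real channels, so they cannot cancel and it avoids this loss. Unequal amplitudes are outside our theorems.

### C. Sparse Mapping

The converses apply to any packet set that contains all packets supported on a constant fraction of the columns. The loss can be avoided by removing unreliable supports after inspecting the codebook. It can also be avoided by permuting the packet labels with fresh shared randomness. Under the hypotheses of Theorem 1, changing only the codebook and the decoder cannot avoid it.

## VI. Numerical Values and Discussions

Table I evaluates (1). For balanced signs, the rows for $G_2$ and $G_4$ are exact capacities.

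**Table I. Rates in bits per real dimension**

| | 0 dB | 10 dB | 20 dB | High-SNR penalty |
|---|---|---|---|---|
| Shannon capacity | 0.500 | 1.730 | 3.329 | 0 dB |
| $G_2$ | 0.450 | 1.481 | 2.924 | 3.01 dB |
| $G_4$ | 0.433 | 1.415 | 2.822 | 3.75 dB |
| $\lim_{K\to\infty}G_K$ | 0.419 | 1.362 | 2.741 | 4.34 dB |

The last row is $\log(1+z)-z/(2(1+z))$ with $z+z^2=P$. This expression coincides with the Verdú–Shamai spectral efficiency of randomly spread CDMA at unit load [14]. We have no operational explanation for the coincidence.

## VII. Conclusion

We determined the maximal-error capacity of sign-balanced SVC on the real Gaussian channel for sparsity two and four. For every other even sparsity, we located it within 0.1 bit, found its exact high-SNR constant, and found the exact limit of i.i.d. spreading. The loss comes from rare packets whose columns partly cancel. Exact optimality of (1) among arbitrary codebooks for even $K\ge6$ remains open, as does the exact capacity for unbalanced signs.

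## Appendix A: Proofs of Lemmas 1 and 2

*Lemma 1.* Translate and scale so that the ball is centered at the origin and $\sigma=1$. Let $Q=\mathcal N(\mathbf 0,(1+z)\mathbf I_m)$. Given $\mathbf w$, the log-likelihood ratio of the observation against $Q$ is

$$
\frac m2\log(1+z)+\frac{\|\mathbf w\|^2+2\langle\mathbf w,\mathbf g\rangle-z\|\mathbf g\|^2}{2(1+z)}.
$$

The second term has nonpositive mean and variance at most $m/2$, so it exceeds $m^{2/3}$ with probability at most $m^{-1/3}$. Outside this event, change measure to an observation drawn from $Q$ independently of $(L,\mathbf w)$. Under that measure, the list contains $L$ with probability at most $\Lambda\pi$. ∎

*Lemma 2.* The case $j=1$ is trivial. For $2\le j\le m$, the Gram matrix $\Gamma$ has density proportional to $(\det\Gamma)^{(m-j-1)/2}$ on the correlation matrices [15, Sec. 5.1]. The maximum of $\det\Gamma$ is one, so the normalizing constant is $e^{o(m)}$.

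Suppose that $\mathbf 1^T\Gamma\mathbf 1=ju$. Use Hadamard's inequality in an orthonormal basis containing $\mathbf 1/\sqrt j$, followed by the arithmetic–geometric mean inequality. This gives

$$
\det\Gamma\le u\Big(\frac{j-u}{j-1}\Big)^{j-1}=e^{-2J_j(u)},
$$

with equality when all off-diagonal entries agree. Laplace's method completes the proof. ∎

## Appendix B: Proof of Lemma 3

Put $r=R/K$. For any fixed $\eta>0$, the transmitted packet passes (4) except with exponentially small probability. We must bound the probability that another packet passes, simultaneously for all transmitted packets.

We use the following fact twice. The squared sine of the angle between a uniform line and a fixed line has a $\mathrm{Beta}(\frac{m-1}2,\frac12)$ law. It is therefore at most $x$ with probability at most $x^{(m-1)/2}$.

*Step 1: rates of subtuples.* For fixed $u\le1$, both $\log(1+jpu)/j$ and $J_j(u)/j$ are nonincreasing in $j$. Inserting the minimizer for $G_j(jp)$ into (2) gives $G_K(P)/K\le G_j(jp)/j$. Hence $jr<G_j(jp)$ for $1\le j\le K$.

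*Step 2: minimum distance.* The difference of two distinct packets has an entry of modulus at least one. Condition on all columns except the corresponding one. The angle bound shows that, for $d_0<p$,

$$
\Pr\big(\|\mathbf x_{\mathbf s}-\mathbf x_{\mathbf s'}\|^2\le d_0m\big)\le(d_0/p)^{(m-1)/2}.
$$

There are at most $(2N)^{2K}$ pairs. For a small constant $d_0$, the event $\mathcal M$ that all squared distances exceed $d_0m$ thus has probability tending to one.

Take $\eta\le d_0/2$. For every codebook in $\mathcal M$, a specified wrong packet has expected residual energy at least $m(1+d_0)$. By Gaussian concentration, it passes with probability at most $e^{-cm}$ over the noise, for some $c>0$.

*Step 3: fresh columns.* Let $\mathbf x'$ be a signed sum of $j\ge1$ independent columns, and fix any $\mathbf y'$. Consider the event that $\mathbf r=\mathbf y'-\mathbf x'$ satisfies

$$
\|\mathbf r\|^2\le m(1+\eta),\qquad|\langle\mathbf r,\mathbf x'\rangle|\le K\eta m. \tag{13}
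$$

Given $\|\mathbf x'\|^2=m\zeta$, the direction of $\mathbf x'$ is uniform. If $\zeta>2K\eta$, then (13) implies $\|\mathbf y'\|^2\ge\|\mathbf r\|^2+m(\zeta-2K\eta)$. The squared sine of the angle between $\mathbf x'$ and $\mathbf y'$ is at most $\|\mathbf r\|^2/\|\mathbf y'\|^2$. In all cases, the conditional probability of (13) is therefore at most

$$
\Big(1+\frac{(\zeta-2K\eta)^+}{1+\eta}\Big)^{-(m-1)/2}.
$$

By Lemma 2, the mean of this bound has an exponent that tends to $G_j(jp)$ as $\eta\to0$. Using Step 1, fix $\eta$ and then $c>0$ small enough that Step 2 holds and (13) has probability at most $e^{-m(jr+c)}$, for all $j\le K$, all $\mathbf y'$ and all large $m$.

*Step 4: all packets at once.* Fix a packet $\mathbf s$. Let $q_{\mathbf s}$ be the probability, given the codebook, that some wrong packet passes when $\mathbf s$ is sent. Choose an integer $k$ with $ck>2R+2$.

The sunflower lemma [12] states that more than $d!(k-1)^d$ distinct sets of size $d$ include $k$ sets whose pairwise intersections all coincide. It follows that, for a constant $n=n(K,k)$, any $n$ sets of size at most $K$ include $k$ with a common core and disjoint petals of a common size $j\ge0$. Repeated sets account for the case $j=0$.

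Now $q_{\mathbf s}^n$ is the probability that a wrong packet passes for each of $n$ independent noise vectors. Apply the sunflower statement to the supports of these wrong packets, with $\operatorname{supp}\mathbf s$ removed. For a given $j$, there are $O(N^{K+jk})$ choices of the $k$ noise indices and the $k$ wrong packets.

- If $j\ge1$, condition on the noise vectors and on the columns in the core and in $\operatorname{supp}\mathbf s$. Passing requires $k$ independent events of the form (13). Their joint probability is at most $e^{-km(jr+c)}$.
- If $j=0$, condition on a codebook in $\mathcal M$. The noise vectors are independent, so Step 2 gives the same bound.

A union bound gives $\mathrm E[q_{\mathbf s}^n\mathbf 1_{\mathcal M}]=O(N^Ke^{-ckm})$. Summing over at most $(2N)^K$ packets,

$$
\mathrm E\Big[\max_{\mathbf s}q_{\mathbf s}^n\,\mathbf 1_{\mathcal M}\Big]=O(e^{-2m}).
$$

By Markov's inequality, $\max_{\mathbf s}q_{\mathbf s}\le e^{-m/n}$ with probability tending to one. ∎
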